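# One Unit of Error per Constraint: Repriced Entropy Models for Real Flows and Integer Network Flows with Separable Convex Cost, and Applications to Trip Distribution

Claude

*Autonomous unpublished manuscript*

*An entropy model replaces a random flow pattern obeying $m$ linear equations by independent flows governed by $m$ prices. We bound the error of this replacement for separable convex costs in two settings: real flows under arbitrary linear constraints with an interior feasible point, and integer flows on a network with finitely many feasible flows, after arcs of forced flow are removed. In both there are prices for which the total variation errors of the individual flows add up to at most $m$. This bound is best possible and does not involve the number of variables, the costs or the right-hand side. The prices generally differ from the Lagrange multipliers, for which the bound is false. For real flows we also bound the joint error of any set of variables. For $K\times L$ trip tables with arbitrary positive margins, the expected table of Wilson's model lies within $\min(K,L)-1$ trips, in total, of a gravity table. With quadratic cost it lies within $K+L-1$ trips of a self-deterrent gravity table with adjusted quadratic coefficients.*

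Entropy models in transportation planning are usually stated as convex programs of the following kind.

**Program P:**
$$\text{Minimize } f(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to } Ax=b.$$

Here $A$ has rank $m$ and columns $a_j$, and each $f_j$ is convex with values in $(-\infty,\infty]$. Fang and Tsao [14] studied the case $f_j(x)=\mu x\ln x+c_jx+\frac12d_jx^2$, $x\ge0$. They showed that $m$ prices decouple the variables, gave an algorithm for finding them, and obtained a "self-deterrent" extension of the gravity model.

The reason for solving such a program, since Wilson [24], is that it stands in for a random system.

**Model M:** $X$ has law proportional to $e^{-f(x)}$ on the real, or the integer, solutions of $Ax=b$.

The decoupled counterpart of this system is the following.

**Model $\mathrm M_w$:** $Y_1,\dots,Y_n$ are independent, and $Y_j$ has law proportional to $\exp(-f_j(x)+x\,a_j^Tw)$.

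Model $\mathrm M_w$ maximizes entropy less expected cost among all laws with the same expected value of $AY$. The question is how well it describes Model M. Wilson's argument applies Stirling's formula to every cell of a trip table, which is not justified when cells hold few trips.

Rigorous answers have required regularity of the data. Diaconis and Freedman [11] obtained error of order $k/n$ for $k$ of $n$ identically distributed variables conditioned on their sum. Tang's bounds for non-identical variables [22] deteriorate as the weights spread out. For uniformly random tables, Barvinok [3, 4] showed that large blocks follow the maximum entropy table and asked about single entries. Barvinok and Hartigan [5] found precise asymptotics when the cells of that table are of comparable size.

The closest work is that of Lyu and Mukherjee [21]. They treat general cell laws and answer Barvinok's question for "tame" margins, whose prices stay bounded. Their method rests on a lower bound for the probability that $AY=b$. For tame uniform $K\times K$ tables, that bound and Pinsker's inequality give an average error per cell of order $\sqrt{(\ln K)/K}$. For the gravity case see also Duan, Lyu and Powell [12].

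In this paper we choose the prices differently. Roughly speaking, we make $b$ a mode of $AY$ rather than its mean. Writing TV for total variation distance, we prove
$$\sum_{j=1}^n \mathrm{TV}(X_j,Y_j)\le m. \tag{1}$$
This holds for real flows and any $A$, given an interior feasible point. It also holds for the unforced arcs of an integer network with finitely many feasible flows. For $K\times K$ tables the average error per cell is then below $2/K$, with no tameness assumption. We know of no earlier bound of this kind that is uniform in the data.

Section 1 describes the trip distribution model and a one-dimensional tool. Section 2 treats real flows, including joint laws, and Section 3 treats integer flows. Section 4 bounds the error in the expected trip table. Section 5 gives examples showing what cannot be improved, and Section 6 concludes.

## 1. A RANDOM MODEL FOR TRIP DISTRIBUTION

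Suppose $K$ origins send $O_i$ trips and $L$ destinations receive $D_j$ trips. Each trip from $i$ to $j$ costs $c_{ij}$, and each pair of such trips adds a congestion cost $d_{ij}\ge0$. Give each assignment of the travellers the weight $e^{-\text{cost}}$. The trip table then follows

**Model Q:**
$$P(X=x)\ \propto\ \prod_{i,j}\frac{\exp\big(-c_{ij}x_{ij}-d_{ij}x_{ij}(x_{ij}-1)/2\big)}{x_{ij}!},\qquad \sum_jx_{ij}=O_i,\quad\sum_ix_{ij}=D_j.$$

Replacing $\ln x!$ by $x\ln x-x$ turns the search for the most probable table into Program Q of [14], up to a shift of the linear cost. The case $d=0$ is Wilson's model. Other convex costs give capacities, 0–1 tables and uniformly random tables.

We call $e^{-f_j}$ the *weight* of variable $j$. It is log-concave. On $\mathbb Z$ this includes the requirement that its support be an interval. For some prices the weight of $Y_j$ may have infinite mass. **We then count the total variation distance as 1** for every set of variables containing $j$.

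Both settings use the following estimate for the solution of Stein's equation. It is of a familiar type; see Brown and Xia [9]. Integrals and $|B|$ refer to Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$.

**LEMMA 1.** *Let $\varphi$ be a log-concave probability density on $\mathbb R$ or $\mathbb Z$, and let $B$ be a Borel set. Put*
$$G(x)=\int_{y<x}\big(1_B(y)-\varphi(B)\big)\varphi(y)\,dy,$$
*and $g=G/\varphi$ where $\varphi>0$. Then $G=0$ where $\varphi=0$, $|g|\le|B|$, and for $x<x'$,*
$$-|[x,x')\setminus B|\ \le\ g(x')-g(x)\ \le\ |[x,x')\cap B|. \tag{2}$$

*Proof.* The first claim holds because $\{\varphi>0\}$ is an interval. By log-concavity, $R(x)=\varphi([x,\infty))/\varphi(x)$ is nonincreasing and $L(x)=\varphi((-\infty,x))/\varphi(x)$ is nondecreasing. Also $\varphi(R+L)=1$. We have $g(x)=\int_Bk(x,y)\,dy$, where
$$k(x,y)=\varphi(y)R(x)\ \text{ for } y<x,\qquad k(x,y)=-\varphi(y)L(x)\ \text{ for } y\ge x.$$
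Monotonicity gives $|k|\le1$, and it gives $k(x',y)\le k(x,y)$ for $y\notin[x,x')$. For $y\in[x,x')$,
$$k(x',y)-k(x,y)=\varphi(y)\big(R(x')+L(x)\big)\le\varphi(y)\big(R(y)+L(y)\big)=1.$$
This proves the upper bound in (2). Replacing $B$ by its complement changes the sign of $g$ and gives the lower bound. □

## 2. REAL FLOWS UNDER GENERAL LINEAR CONSTRAINTS

We use four published facts.

**(F1)** Marginals of log-concave functions are log-concave. A density of the form $e^{-t|y|^2/2}$ times a log-concave function has covariance at most $I/t$ [8].

**(F2)** A log-concave law on $\mathbb R$ with standard deviation $\sigma$ has density at most $1/\sigma$, and mass at least $1/e$ on each side of its mean [20].

**(F3)** Let $\varphi$ be a product of log-concave densities on $\mathbb R$, with covariance matrix $C$. For bounded $F$ of class $C^1$,
$$\tfrac12\int\Big|F-\int F\varphi\Big|\,\varphi\ \le\ \kappa\int|C^{1/2}\nabla F|\,\varphi.$$
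One may take $\kappa=\sqrt3$ for one factor [6]. By the product theorem for Cheeger constants [7], one may take $\kappa=2\sqrt6\cdot\sqrt3=6\sqrt2$ in general.

**(F4)** If log-concave functions converge almost everywhere to a log-concave function with finite positive integral, then the integrals converge [1]. The convergence therefore holds in $L^1$.

Let $\varphi=\varphi_1\otimes\cdots\otimes\varphi_k$ be a product of log-concave probability densities. Let $F=e^{-V}$ be positive, log-concave and $C^1$, with $F$ and $\nabla F$ bounded. Suppose $\pi=F\varphi$ is a probability density. In the next three lemmas $X$ has law $\pi$. We call the pair $(\varphi,F)$ *balanced* if $E\nabla V(X)=0$, and we then put
$$\Delta_j=E[X_j\,\partial_jV(X)]=-\int x_j\,\partial_jF\,\varphi,\qquad \Delta=\sum_j\Delta_j.$$
Integrating $F$ against some of the $\varphi_j$ gives a pair describing the marginal law of the other coordinates. By (F1) and differentiation under the integral, this pair is balanced and has the same $\Delta_j$.

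**LEMMA 2.** *For a balanced pair, $\mathrm{TV}(\pi_j,\varphi_j)\le\Delta_j$. In particular $\Delta_j\ge0$.*

*Proof.* We may assume $k=1$. With $G$ and $g$ as in Lemma 1, integration by parts gives
$$\pi(B)-\varphi(B)=\int G'F=-\int GF'=E[g(X)V'(X)].$$
Both $x-g(x)$ and $V'(x)$ are nondecreasing, so their covariance is nonnegative. Since $EV'=0$, it follows that $E[gV']\le E[XV']=\Delta$. □

**LEMMA 3.** *For a balanced pair, let $\Sigma$ be the covariance matrix of $\pi$. Then $E|\Sigma^{1/2}\nabla V(X)|\le35\Delta$.*

*Proof.* Put $W=V-\inf V\ge0$. For every $y$, convexity gives
$$W(y)\ge W(X)+(y-X)^T\nabla V(X). \tag{3}$$
Take expectations and then the infimum over $y$. This gives $EW\le\Delta$. (Compare [16].)

Now let $y=EX+\frac15\Sigma^{1/2}z$ with $|z|\le1$. By (F2), each half-space with $y$ on its boundary has probability at least $1/e-1/5>1/6$. On one such half-space $W\ge W(y)$. Hence $W(y)\le6\Delta$, and (3) yields
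$$\tfrac15z^T\Sigma^{1/2}\nabla V(X)\le6\Delta+(X-EX)^T\nabla V(X).$$
Maximize over $z$ and take expectations. □

**LEMMA 4.** *For a balanced pair, $\mathrm{TV}(\pi,\varphi)\le12000\,\Delta$.*

*Proof.* It suffices to show, by induction on $k$, that $\Delta\le1/12000$ implies $\mathrm{TV}(\pi,\varphi)\le2400\Delta$. Lemma 2 covers $k=1$. For larger $k$ we first prove a weaker bound, and then improve it.

Let $\pi'$ be the product of $\varphi_k$ with the marginal of $\pi$ on the first $k-1$ coordinates. Let $\sigma$ be the standard deviation of $\varphi_k$, and put $s=((\Sigma^{-1})_{kk})^{-1/2}$. By the Cauchy–Schwarz inequality and Lemma 3,
$$s\,E|\partial_kV|\le35\Delta. \tag{4}$$

The affine function $T(x)=s^2e_k^T\Sigma^{-1}(x-EX)$ has mean $0$ and variance $s^2$ under $\pi$, and its coefficient of $x_k$ is $1$. So the slab $B=\{|T|\le2s\}$ has $\pi(B)\ge3/4$, and it meets each line parallel to $e_k$ in length $4s$. By (F2), $\pi'(B)\le4s/\sigma$. Integrate by parts on each such line and use $|g|\le4s$ from Lemma 1. This gives
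$$\pi(B)-\pi'(B)\le4s\,E|\partial_kV|\le140\Delta.$$
Thus $4s/\sigma\ge3/4-140\Delta$, and so $s\ge\sigma/6$. The one-factor case of (F3), applied on the same lines, and (4) now give
$$\mathrm{TV}(\pi,\pi')\le\sqrt3\,\sigma\,E|\partial_kV|\le364\Delta.$$
By induction $\mathrm{TV}(\pi',\varphi)\le2400\Delta$. Therefore $\mathrm{TV}(\pi,\varphi)\le2764\Delta<1/4$.

Next take any nonzero linear function, with standard deviation $s'$ under $\pi$ and $\sigma'$ under $\varphi$. It lies in some interval of length $4s'$ with $\pi$-probability at least $3/4$, and hence with $\varphi$-probability at least $1/2$. By (F2), $s'\ge\sigma'/8$. Thus $C\preceq64\Sigma$, where $C$ is the covariance of $\varphi$. By (F3) and Lemma 3,
$$\mathrm{TV}(\pi,\varphi)\le6\sqrt2\,E|C^{1/2}\nabla V|\le6\sqrt2\cdot8\cdot35\,\Delta<2400\Delta.\qquad\square$$

Let $Z(y)$ be the integral of $e^{-f}$ over $\{x:Ax=y\}$.

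**THEOREM 1.** *Let the $f_j$ be convex, and let $A$ be a real $m\times n$ matrix of rank $m<n$. Suppose that $Ax=b$ has a solution in the interior of $\{f<\infty\}$ and that $Z(b)<\infty$. Let $X$ follow the real Model M. Then there are prices $w$, with $-w$ a supergradient of $\ln Z$ at $b$, and numbers $\Delta_j\ge0$ with $\sum_j\Delta_j\le m$, such that Model $\mathrm M_w$ satisfies*
$$\mathrm{TV}(X_j,Y_j)\le\Delta_j,\qquad \mathrm{TV}(X_S,Y_S)\le12000\sum_{j\in S}\Delta_j$$
*for every index $j$ and every set of indices $S$.*

*Proof.* We soften the constraints. For $t>0$ put
$$Z_t(y)=t^{m/2}\int\exp\Big(-f(x)-\frac{|x|^2}t-\frac t2|Ax-y|^2\Big)dx.$$
Let $X^t$ have density proportional to the integrand at $y=b$. Put $b_t=E[AX^t]$ and $w_t=t(b-b_t)=-\nabla\ln Z_t(b)$. The density of $X^t$ factors as $F\varphi^t$, where
$$\varphi^t_j(x)\propto\exp\big(-f_j(x)-x^2/t+x\,a_j^Tw_t\big),\qquad F(x)\propto\exp\big(-\tfrac t2|Ax-b_t|^2\big).$$
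Here $\nabla V=tA^T(Ax-b_t)$ has mean zero, so the pair is balanced. By (F1),
$$\sum_j\Delta^t_j=t\,E|AX^t-b_t|^2\le m.$$
Lemmas 2 and 4 give the asserted bounds for $X^t$ and $\varphi^t$.

It remains to let $t\to\infty$. The function $Z$ is log-concave and positive near $b$. It is finite there because $Z(y)Z(2b-y)\le Z(b)^2$. Substitute $x=z+A^+(y+t^{-1/2}\eta)$, where $z\in\ker A$ and $A^+$ is a right inverse of $A$. For $y$ near $b$, the integrand converges for almost every $(z,\eta)$ to $\exp(-f(z+A^+y)-|\eta|^2/2)$. By (F4), $Z_t(y)$ converges to a fixed multiple of $Z(y)$, and $X^t$ converges weakly to $X$.

The functions $\ln Z_t$ are concave and converge near $b$, so their gradients at $b$ are bounded. Along a subsequence, $w_t\to w$ and $\Delta_j^t\to\Delta_j$, and $-w$ is a supergradient of $\ln Z$ at $b$.

If the weight of $Y_j$ has finite mass, then $\varphi_j^t$ converges in $L^1$ to the density of $Y_j$, by (F4). Total variation is lower semicontinuous under weak convergence, so the bounds pass to the limit for sets of such indices.

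If the weight has infinite mass, the normalizing constant of $\varphi^t_j$ tends to infinity by Fatou's lemma. Then $\varphi^t_j$ gives vanishing mass to every bounded interval, while the $X_j^t$ are tight. Hence $\Delta_j\ge1$, and the bounds hold for every set containing $j$. □

For the program of [14], $Z(b)$ is always finite, so the interior-point and rank assumptions made there suffice. Taking $f_j=0$ on $[0,\infty)$ gives a statement about any bounded polytope $\{x\ge0:Ax=b\}$ containing a positive point. All but $m/\varepsilon$ coordinates of a uniform point are within $\varepsilon$ of exponential laws. Moreover, $k$ randomly chosen coordinates are on average within $O(km/n)$ of independent ones.

## 3. INTEGER FLOWS ON A NETWORK

Now let $A$ be the incidence matrix of a directed graph without loops. An arc $j$ from $u$ to $v$ has column $a_j=e_u-e_v$ and a log-concave weight $\varphi_j$ on $\mathbb Z$. Put
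$$Z(\gamma)=\sum_{x\in\mathbb Z^n:\ Ax=\gamma}\ \prod_j\varphi_j(x_j).$$
We assume that each such sum has finitely many nonzero terms, as is the case for trip tables, and that $Z(b)>0$. An arc may be reversed by replacing $x_j$ with $-x_j$.

Smooth convexity is no longer available. In its place we use a theorem of Klartag and Lehec [18].

**(F5)** If $p,q,p',q':\mathbb Z\to[0,\infty)$ satisfy $p(x)q(y)\le p'(\lceil\frac{x+y}2\rceil)\,q'(\lfloor\frac{x+y}2\rfloor)$ for all $x,y$, then $\sum p\sum q\le\sum p'\sum q'$.

The case $u=v$ of the next lemma is the midpoint form of a question of Barvinok [2]. Log-concavity of such counts is the subject of recent work of Leake and Mohammadi Yekta [19], and we claim no priority for the lemma. We prove the form that we need.

**LEMMA 5.** *For nodes $u,v$ and integer vectors with $\gamma+\gamma'=2\beta+e_u+e_v$,*
$$Z(\gamma)Z(\gamma')\le Z(\beta+e_u)Z(\beta+e_v).$$

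*Proof.* We use induction on the number of arcs. If $u\ne v$ and no arc meets $u$, the left side is zero, because $\gamma_u+\gamma'_u$ is odd. If $u=v$ and there are no arcs, the claim is immediate. If $u=v$ and there is an arc, we may move $u$ to one of its ends, changing $\beta$ so that $\beta+e_u$ stays fixed.

So we may assume that some arc leaves $u$. Let it have weight $\varphi$ and column $a=e_u-e_s$. Let $Z'$ refer to the graph without this arc. The sum of $\gamma-xa$ and $\gamma'-ya$ equals
$$2(\beta-za)+e_u+e_v\ \text{ if }x+y=2z,\qquad 2(\beta-za)+e_s+e_v\ \text{ if }x+y=2z+1.$$
Since $e_s=e_u-a$, the induction hypothesis gives in both cases
$$Z'(\gamma-xa)\,Z'(\gamma'-ya)\le Z'\big(\beta+e_u-\lceil\tfrac{x+y}2\rceil a\big)\,Z'\big(\beta+e_v-\lfloor\tfrac{x+y}2\rfloor a\big).$$
Multiply by $\varphi(x)\varphi(y)\le\varphi(\lceil\frac{x+y}2\rceil)\varphi(\lfloor\frac{x+y}2\rfloor)$ and apply (F5). □

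Call an arc *forced* if its flow is constant in Model M. Forced arcs can be deleted after adjusting $b$, and the remaining components are independent. We therefore assume that the graph is connected, has $m+1$ nodes and has no forced arc.

Fix a root node $\rho$ and put $\beta=b-e_\rho$. Then $Z(\beta+e_u)>0$ for every node $u$. To see this, fix a feasible flow. Each arc lies on a cycle of its residual graph, as is seen by decomposing the difference from a feasible flow that differs on that arc. The residual graph is therefore strongly connected, and we can send one unit from $u$ to $\rho$.

We choose the prices
$$w_u=-\ln Z(\beta+e_u). \tag{5}$$
Multiplying each $\varphi_j(x)$ by $\exp(x\,a_j^Tw)$ multiplies $Z(\gamma)$ by $\exp(w^T\gamma)$. This leaves all conditional laws unchanged and makes the numbers $Z(\beta+e_u)$ equal. A similar equalization of defective configurations is used by Jerrum, Sinclair and Vigoda [17].

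Let $P_u$ and $E_u$ refer to Model M with right-hand side $\beta+e_u$. Thus $P_\rho$ is the law we want. For an arc $j$ from $u$ to $v$, put
$$\Delta_j=E_uX_j-E_vX_j.$$

**LEMMA 6.** *For an arc $j$ from $u$ to $v$, any node $s$ and any integer $x$,*
$$P_v(X_j>x)\le P_s(X_j>x)\le P_u(X_j>x). \tag{6}$$
*For every nonempty set $U$ of nodes, the $\Delta_j$ of the arcs with both ends in $U$ sum to at most $|U|-1$. Their sum over all arcs is $m$.*

*Proof.* Let $Z'$ refer to the graph without $j$, and put $h_s(x)=Z'(\beta+e_s-xa_j)$. Then $P_s(X_j=x)\propto\varphi_j(x)h_s(x)$. Lemma 5, applied with base $\beta-xa_j$ and nodes $v,s$, gives
$$h_u(x)h_s(x+1)\le h_u(x+1)h_s(x).$$
If all values involved are positive, multiplying these inequalities gives
$$h_u(x)h_s(x')\le h_u(x')h_s(x)\qquad(x<x'). \tag{7}$$
In general, join every pair of nodes by an extra arc of weight $\delta^{|y|}$ on $|y|\le T$. For large $T$ this makes the values involved positive, and letting $\delta\to0$ proves (7). So $P_u$ dominates $P_s$ on $X_j$ in likelihood ratio, which implies the right half of (6). Reversing the arc gives the left half.

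Now fix $s\in U$. For a node $u$ and an arc $j$ meeting it, put $\tau_{uj}=A_{uj}(E_uX_j-E_sX_j)$. By (6), $\tau_{uj}\ge0$. By conservation of flow, $\sum_j\tau_{uj}$ is $1$ for $u\ne s$ and $0$ for $u=s$. The terms belonging to the two ends of arc $j$ add up to $\Delta_j$. Summing over $u\in U$ proves both claims. □

For two nodes, (6) is a case of Efron's theorem [13]. The identity $\sum_j\Delta_j=m$ is a nonlinear counterpart of Foster's theorem on effective resistances [15].

**THEOREM 2.** *Consider the integer Model M on a connected network with $m+1$ nodes, log-concave weights, finitely many feasible flows for each right-hand side, and no forced arc. With the prices (5), Model $\mathrm M_w$ satisfies $\mathrm{TV}(X_j,Y_j)\le\Delta_j$ for every arc. Hence, for every nonempty set $U$ of nodes,*
$$\sum_{j\text{ with both ends in }U}\mathrm{TV}(X_j,Y_j)\le|U|-1.$$
*In particular (1) holds.*

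*Proof.* Let $j$ go from $u$ to $v$. Let $\varphi$ be its weight after repricing, normalized if its mass is finite. After repricing, $Z(\beta+e_u)=Z(\beta+e_v)$. Also $\beta+e_u=\beta+e_v+a_j$. So there is a single function $h\ge0$ with
$$P_v(X_j=x)=\varphi(x)h(x),\qquad P_u(X_j=x)=\varphi(x)h(x-1). \tag{8}$$

Suppose first that $\varphi$ has infinite mass. Being log-concave, it is then monotone on $\mathbb Z$. By (8), the differences $P_u(X_j=x+1)-P_v(X_j=x)$ all have the same sign. They sum to zero, so they vanish. Thus $\Delta_j=1$, as required.

Otherwise fix $B\subset\mathbb Z$ and take $G$ and $g$ from Lemma 1. Put $\nu(x)=P_u(X_j>x)-P_v(X_j>x)$. Then $\nu\ge0$ and $\sum_x\nu(x)=\Delta_j$. Two summations by parts, followed by (2), give
$$\begin{aligned}P_v(X_j\in B)-\varphi(B)&=\sum_xh(x)\big(G(x+1)-G(x)\big)=E_ug(X_j)-E_vg(X_j)\\&=\sum_x\nu(x)\big(g(x+1)-g(x)\big)\le\sum_x\nu(x)1_B(x).\end{aligned}$$
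By (6), $P_\rho(X_j>x)-P_v(X_j>x)=\theta_x\nu(x)$ with $0\le\theta_x\le1$. Hence
$$P_\rho(X_j\in B)-P_v(X_j\in B)=\sum_x\theta_x\nu(x)\big(1_B(x+1)-1_B(x)\big).$$
Adding the two displays,
$$P_\rho(X_j\in B)-\varphi(B)\le\sum_x\nu(x)\big[(1-\theta_x)1_B(x)+\theta_x1_B(x+1)\big]\le\Delta_j.$$
Lemma 6 gives the remaining claims. □

A trip table is a flow from origins to destinations. Suppose $K,L\ge2$, the margins are positive, and every cell may take every nonnegative value. Then no cell is forced, because the transportation polytope has a positive point and integral vertices.

**COROLLARY 1.** *Let $K,L\ge2$, and let $X$ be uniform among the nonnegative integer $K\times L$ tables with given positive margins. There are $r_i,s_j>0$ such that the geometric laws $P(Y_{ij}=x)\propto(r_is_j)^x$ satisfy*
$$\sum_{i\in I,\ j\in J}\mathrm{TV}(X_{ij},Y_{ij})\le|I|+|J|-1$$
*for all nonempty sets $I$ of rows and $J$ of columns. A cell with $r_is_j\ge1$ counts as 1. The same holds for the unforced cells of a uniform 0–1 table, with Bernoulli laws of odds $r_is_j$.*

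*Proof.* Apply Theorem 2 with constant weights, component by component in the 0–1 case. □

Suppose $p$ rows have equal sums, $q$ columns have equal sums, and none of them is the root. By symmetry, each unforced cell of that block then has error less than $1/p+1/q$, whatever the other margins are.

## 4. THE EXPECTED TRIP TABLE

We return to Model Q. The cell $(i,j)$ is an arc from origin node $i$ to destination node $j$. Some cells may be forbidden, provided the others form a connected network with no forced arc. We use the prices (5) and write $g_{ij}=EY_{ij}$.

**THEOREM 3.** *In Model Q with $d=0$, choose any origin $\rho$ as root. The gravity table $g_{ij}=\exp(w_i-w_j-c_{ij})$ satisfies $EX_{ij}\le g_{ij}$ in every cell. Its row sums are $O_i+1$ for $i\ne\rho$, and $O_\rho$ for the root. Hence*
$$\sum_{i,j}|EX_{ij}-g_{ij}|=K-1.$$
*Exchanging origins and destinations gives a gravity table with total error $L-1$.*

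*Proof.* The repriced weight $\varphi$ is Poisson with mean $g_{ij}$, so $x\varphi(x)=g_{ij}\varphi(x-1)$. By (8),
$$E_iX_{ij}=g_{ij}\sum_x\varphi(x-1)h(x-1)=g_{ij}.$$
By (6), $E_\rho X_{ij}\le g_{ij}$. Under $P_i$, row $i$ sums to $\beta_i+1$. □

For quadratic cost, put
$$\Phi_d(z)=\sum_{x\ge0}e^{-dx(x-1)/2}\frac{z^x}{x!},\qquad M_d(t)=\frac{\partial}{\partial t}\ln\Phi_d(e^t).$$
Then $g_{ij}=M_{d_{ij}}(w_i-w_j-c_{ij})$. For $d>0$, the entire function $\Phi_d$ has order zero, and it has only negative zeros by a classical theorem of Laguerre (see [23]). Hence $\Phi_d(z)=\prod_k(1+z/z_k)$ with $z_k>0$. It follows that $Y_{ij}$ is a sum of independent Bernoulli variables. This feature of the quadratic cost lets us control the means.

**THEOREM 4.** *In Model Q with any $d_{ij}\ge0$,*
$$\sum_{i,j}|EX_{ij}-g_{ij}|\le K+L-1.$$
*The table $g$ satisfies the self-deterrent gravity equation*
$$g_{ij}=\exp\big(w_i-w_j-c_{ij}-d'_{ij}g_{ij}\big) \tag{9}$$
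*with coefficients $1-e^{-d_{ij}}\le d'_{ij}\le d_{ij}$.*

*Proof.* We show that
$$E_jX_{ij}\le g_{ij}\le E_iX_{ij}. \tag{10}$$
By (6), $E_\rho X_{ij}$ lies in the same interval. By Lemma 6, the lengths of these intervals sum to $K+L-1$. So (10) gives the first claim.

For $d_{ij}=0$, (10) follows from the proof of Theorem 3. Otherwise write $Y_{ij}=\sum_k\xi_k$, with independent $\xi_k\in\{0,1\}$ of means $p_k$. Each $P_s$ is obtained by conditioning on $AY=\beta+e_s$, so it extends to the $\xi_k$.

Fix $k$, and split the arc into two parallel arcs carrying $\xi_k$ and $Y_{ij}-\xi_k$. Both have log-concave weights, and $Z$ is unchanged. For the first arc, (8) reads
$$P_i(\xi_k=1)=p_kh(0),\qquad P_j(\xi_k=0)=(1-p_k)h(0).$$
By (6) these two numbers sum to at least 1, so $h(0)\ge1$. Therefore $E_j\xi_k\le p_k\le E_i\xi_k$. Summing over $k$ proves (10).

For (9), the identity $\Phi_d'(z)=\Phi_d(e^{-d}z)$ gives
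$$\ln M_d(t)+\int_0^dM_d(t-s)\,ds=t.$$
The derivative $M_d'$ is the variance of a sum of independent Bernoulli variables with mean $M_d$. So $0\le M_d'\le M_d$, and $e^{-s}M_d(t)\le M_d(t-s)\le M_d(t)$. The integral therefore lies between $(1-e^{-d})M_d(t)$ and $dM_d(t)$. □

Inequality (10) is a network version of Darroch's rule relating mean and mode [10]. By (9) and Theorem 2 of [14], $g$ solves Program Q exactly for the coefficients $d'$ and its own margins. Note that $d_{ij}-d'_{ij}\le d_{ij}^2/2$.

The prices (5) involve counting. We next bound the error of the table obtained in the usual way, by fitting prices to the given margins.

**THEOREM 5.** *In Model Q, let $x^*$ be a table with the prescribed margins and of the form $x^*_{ij}=M_{d_{ij}}(w^*_i-w^*_j-c_{ij})$. For $d=0$ this is the ordinary gravity solution. Put $\varepsilon=K+L-1$, or $\varepsilon=\min(K,L)-1$ if $d=0$. Then, whatever the costs and the number of trips,*
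$$\max_{i,j}|x^*_{ij}-EX_{ij}|\le\varepsilon,\qquad\sum_{i,j}|x^*_{ij}-EX_{ij}|\le(K+L)\,\varepsilon.$$

*Proof.* Take $g$ from Theorem 3 or 4 with $\sum|g-EX|\le\varepsilon$. Let $w$ be its prices and put $p=w^*-w$. Since $M_d$ is increasing, $x^*_{ij}-g_{ij}$ has the sign of $p_i-p_j$.

For a level set $U=\{p>t\}$, put $\chi_{ij}=1_U(i)-1_U(j)$. Then $\chi(x^*-g)=|\chi|\,|x^*-g|$ in every cell. Also $\sum\chi(x^*-EX)=0$, because the two tables have the same margins. Each term of this last sum is at least $-|g_{ij}-EX_{ij}|$. Hence each term lies in $[-\varepsilon,\varepsilon]$.

Every cell either has $x^*_{ij}=g_{ij}$ or has $\chi_{ij}\ne0$ for some level set. This proves the first bound. For the second, note that $\sum|\chi|\,|x^*-g|=\sum\chi(EX-g)\le\varepsilon$. There are at most $K+L-1$ nontrivial level sets, so $\sum|x^*-g|\le(K+L-1)\varepsilon$. □

## 5. EXAMPLES

(1) *The bound $m$ cannot be lowered.* Take two parallel arcs with total flow $0$ and constant weights on $[0,1]$ and $[-T,T]$. The second flow lies in $[-1,0]$. Under any price its repriced weight is monotone on $[-T,T]$, and so gives that interval mass $O(1/T)$. Its error therefore tends to 1, uniformly in the price. A chain of $m$ such pairs shows that (1) is sharp for both real and integer flows.

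(2) *The Lagrange multipliers cannot replace our prices.* Let $x_0\ge0$ have zero cost, let $x_1,\dots,x_n$ be real with costs $nx_j^2/2$, and impose $\sum_{j=0}^nx_j=0$. Then $Z$ is proportional to the standard normal distribution function, so Theorem 1 uses $w=-\sqrt{2/\pi}$. The price that satisfies the constraint in expectation is $w^*=-1$.

For $j\ge1$, the two prices give normal laws at distance asymptotic to $(1-\sqrt{2/\pi})/\sqrt{2\pi n}$. By (1) and the triangle inequality, the total error with $w^*$ exceeds $0.08\sqrt n-1$ for large $n$, although $m=1$.

(3) *Integer flows need some hypothesis on $A$.* For $x_i,y_i\in\{0,1\}$, the single equation $\sum_i3^i(x_i+y_i)=\sum_i3^i$ forces $x_i+y_i=1$ for every $i$. Give $x_i=1$ weight 4 and all other values weight 1. The true odds of $x_i$ and $y_i$ are then in the ratio 16, while every price gives the ratio 4. So the total error grows linearly with the number of variables.

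(4) *The error in the expected table is of order $K$.* Number the origins and destinations $0,\dots,k$. Put $O_0=D_0=N$ and $O_i=D_i=1$ for $i\ge1$, and take $d=0$. Allow only the cells $(0,0)$, $(i,0)$, $(0,i)$ and $(i,i)$, with $e^{-c}$ equal to $N,1,1$ and $2$ respectively.

A table is determined by the set of $i\ge1$ with $X_{ii}=0$. A set of size $t$ has weight proportional to $2^{-t}N(N-1)\cdots(N-t+1)/N^t$. Thus $EX_{i0}=EX_{0i}\to1/3$ as $N\to\infty$. The gravity solution has $x^*_{i0}=x^*_{0i}\to1/2$. Hence $EX_{00}-x^*_{00}\to k/6$, and the first bound of Theorem 5 has the right order.

Any gravity table $g$ at bounded distance from $EX$ satisfies $g_{ii}=2g_{i0}g_{0i}$ in the limit. If the errors in cells $(i,0)$ and $(0,i)$ total $s\le2/3$, then the three cells of zone $i$ have total error at least
$$s+\tfrac23-2\big(\tfrac13+\tfrac s2\big)^2\ge\tfrac49.$$
For $s>2/3$ this lower bound is trivial. So every gravity table has limiting error at least $\frac49(K-1)$, against $K-1$ in Theorem 3.

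## 6. CONCLUSION

For separable convex costs, suitably priced independent flows reproduce the individual laws of the constrained system with a total error of one unit per constraint. We proved this for real flows under general linear constraints with an interior feasible point, and for the unforced arcs of integer networks with finitely many feasible flows. The gravity and self-deterrent gravity forms thereby receive a justification that needs neither Stirling's formula nor large cells.

Two matters are not settled here. The bound on joint laws is proved only for real flows, while the integer results concern single arcs and means. We also give no algorithm for the prices of Theorems 1 and 2, although Theorem 5 covers the tables obtained by ordinary fitting.
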